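# Boosting Density Estimation at a Rate Independent of the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset and Segal proved a strength of weak learnability theorem for boosted density estimates, assuming a lower bound on the densities. Later work removed that assumption, with a guarantee of order $n/\varepsilon$ rounds for accuracy $\varepsilon$ on $n$ observations. We show that a penalized line search replaces $n$ by the smallest factor $C$ with which one mixture dominates all the weak learners. This factor never exceeds $n$, and it is $O(\sqrt{\log n})$ for Gaussian location mixtures on light-tailed univariate data. No algorithm that adds one weak learner per round can improve the order $C/\varepsilon$. For the original line search we show that $n$ enters only through an additive term, and that such a term is unavoidable.

## 1 Introduction

Boosting builds a density estimate by mixing simple densities, one at a time. Given data $z_1,\dots,z_n$ and a family $\mathcal H$ of weak learners, the goal is to minimize $L(F)=-\frac1n\sum_i\log F(z_i)$ over mixtures of $\mathcal H$. The algorithm of Rosset and Segal [15] weights each observation by $1/F_{t-1}(z_i)$, selects a weak learner $h_t$ with a large *edge* $\gamma_t=\frac1n\sum_i h_t(z_i)/F_{t-1}(z_i)-1$, and mixes it in by exact line search. In this normalization, their main result (Theorem 2 of [15]) says that if the probabilities $F_{t-1}(z_i)$ and $h_t(z_i)$ are all at least $\eta_t$, then

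$$L(F_t)\le L(F_{t-1})-\tfrac12\eta_t^2\gamma_t^2. \tag{1}$$

The floor $\eta_t$ is at most the reciprocal of the number of distinct observations, and it can be far smaller.

The same iteration is known as the vertex direction method [11] and as the Frank–Wolfe method [6, 7]. It has since been analyzed without a floor by means of self-concordance [2, 5, 19]. The best such guarantee we know is due to Zhao and Freund [19], who extend work of Khachiyan [8]. If the initial excess loss is $\Delta_0$, then excess loss $\varepsilon$ is reached in

$$O\big(n/\varepsilon+n(1+\Delta_0)\log(2+n\Delta_0)\big) \tag{2}$$

rounds. This bound says nothing until the number of rounds exceeds the number of observations, and it has no limit as $n\to\infty$.

Other rates rest on other resources. Li and Barron [10] optimize the new component inside the logarithm and assume bounded likelihood ratios. Cover's multiplicative method [4] has error $\log|\mathcal H|/T$ after $T$ steps (see [3]), but each step updates every member of a finite dictionary. Away steps give linear convergence on polytopes, at a rate that depends on the instance [18].

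In this paper we keep the weights and the weak learner of [15] and change only the step size. We prove a weak learnability theorem in which the coefficient $\eta_t^2/2$ becomes $1/(12C)$, on average over the rounds. Here $C$ is the least number such that some mixture $G$ satisfies $h\le CG$ on the data for every $h\in\mathcal H$. When the edge is maximized in each round, the number of rounds drops from (2) to

$$30C/\varepsilon+6C\log(1+\gamma_1).$$

The algorithm needs to know neither $C$ nor $G$. The number $C$ is at most $n$, at most $|\mathcal H|$, and at most the dimension of the span of $\mathcal H$. In the setting of (1) it is also at most $1/\eta_t$.

We also improve the leading term of (2) from $n/\varepsilon$ to $C/\varepsilon$ for the unmodified algorithm. Two constructions complete the analysis. The first shows that the order $C/\varepsilon$ is optimal. The second shows that exact line search can need order $n/\log n$ rounds when $C<5$, so the step has to change if the guarantee is to be free of $n$.

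## 2 A boosting algorithm with a penalized line search

Write $\mathbb E f=\frac1n\sum_i f(z_i)$, so that $L(F)=-\mathbb E\log F$. Inequalities between functions are required only at the observations. We assume that the vectors $(h(z_i))_{i\le n}$, $h\in\mathcal H$, form a compact set, and that each observation has positive density under some $h$. Individual weak learners may vanish on part of the data.

Let $\mathcal M$ be the set of finite mixtures of $\mathcal H$, and let $F^*$ minimize $L$ over $\mathcal M$, with value $L^*$. For models $F_0,F_1,\dots$ that are positive on the data, put

$$\Delta_t=L(F_t)-L^*,\qquad D_t=L(F_{t-1})-L(F_t).$$

The edge of $h$ at $F$ is $\gamma(h,F)=\mathbb E[h/F]-1$. We abbreviate

$$\gamma_t=\gamma(h_t,F_{t-1}),\qquad \gamma_t^*=\max_{h\in\mathcal H}\gamma(h,F_{t-1}),\qquad m_t=\min(\gamma_t,1).$$

The quantity $\lambda_t$ of [15] is $n\gamma_t$. The edge is affine in $h$, so no mixture has edge above $\gamma_t^*$. Jensen's inequality therefore gives

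$$\Delta_{t-1}=\mathbb E\log(F^*/F_{t-1})\le\log(1+\gamma_t^*)\le\gamma_t^*. \tag{3}$$

Consider the segment $F^{\alpha}=(1-\alpha)F_{t-1}+\alpha h_t$. For $\alpha<1$ we have $h_t-F_{t-1}=(h_t-F^\alpha)/(1-\alpha)$, and so

$$\frac{d}{d\alpha}L(F^\alpha)=-\mathbb E\,\frac{h_t-F_{t-1}}{F^\alpha}=-\frac{\gamma(h_t,F^\alpha)}{1-\alpha}. \tag{4}$$

Exact line search thus continues until the edge of $h_t$ is used up. The last part of that step may gain almost nothing while discarding most of the current model. We stop earlier, when the edge has fallen to $m_t/2$. This amounts to adding a logarithmic penalty to the line search, as shown in Fig. 1. The idea of leaving a positive edge is familiar from classification, where it appears in margin-maximizing boosting [14] and in boosting with Wolfe line searches [16].

---

1. Start from any density $F_0$ that is positive on the data, for example the uniform one.
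2. For $t=1,\dots,T$:
   - (a) Give observation $i$ the weight $w_i=1/F_{t-1}(z_i)$.
   - (b) Obtain $h_t\in\mathcal H$ from the weak learner and compute $\gamma_t=\frac1n\sum_i w_ih_t(z_i)-1$.
   - (c) If $\gamma_t\le0$, stop and let all later models equal $F_{t-1}$.
   - (d) Let $\alpha_t$ minimize $L((1-\alpha)F_{t-1}+\alpha h_t)-\frac{m_t}{2}\log(1-\alpha)$ over $0\le\alpha<1$.
   - (e) Put $F_t=(1-\alpha_t)F_{t-1}+\alpha_th_t$.
3. Return $F_T$.

---

Figure 1: Density boosting with a penalized line search

## 3 Training data performance

Both (1) and (2) come from bounding the gain of each round separately. Section 5 shows that a single round can have a large edge and still gain only $O(\log n/n)$, whatever its step size. We will show that, with the penalized step, such rounds cannot go on for long.

The argument uses the *domination number* $C$. It is the least number for which some $G\in\mathcal M$ satisfies

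$$h\le CG\quad\text{for all }h\in\mathcal H. \tag{5}$$

Fix such a $G$. Averaging (5) over the components of $G$ shows that $C\ge1$. Upper bounds on $C$ are given in Section 4.

For indicator functions of sets, $C$ would be the fractional covering number in Lovász's analysis of greedy covering [12]. It is also a relative of the coverability coefficient of [17], except that $G$ must itself be a mixture. Our potential argument is in the spirit of those two works. The direct way to use (5) would be to keep $F_t\ge\varepsilon G$ by shrinking the feasible set, as in [9]. The resulting curvature bound $(C/\varepsilon)^2$ gives only $O(C^2/\varepsilon^3)$ rounds.

We begin with one step of the algorithm. Let $\beta_t=\alpha_t/(1-\alpha_t)$. Part (a) below is the analogue of Lemma 1 of [15]. Part (c) is a single-round bound of the kind behind (2), which we record for later use.

**Lemma 1** *If $\gamma_t>0$, then step 2(d) has a unique solution $\alpha_t\in(0,1)$, and*

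$$\text{(a) }\ \gamma(h_t,F_t)=\frac{m_t}2,\qquad\text{(b) }\ D_t\ge\frac{m_t\beta_t}2,\qquad\text{(c) }\ D_t\ge\frac{m_t^2}{12n}.$$

*Proof:* The penalized objective is strictly convex and tends to $+\infty$ as $\alpha\to1$. By (4) its derivative is $(m_t/2-\gamma(h_t,F^\alpha))/(1-\alpha)$, which is negative at $0$. This gives existence, uniqueness and (a). By convexity, $D_t\ge-\alpha_t\frac{d}{d\alpha}L(F^\alpha)|_{\alpha=\alpha_t}$, which is (b).

For (c), put $r=h_t/F_{t-1}$. Then $\mathbb Er=1+\gamma_t$ and $0\le r\le n(1+\gamma_t)$, so

$$1+\frac{m_t}2=\mathbb E\,\frac{(1+\beta_t)r}{1+\beta_tr}\ge\frac{1+\gamma_t}{1+n\beta_t(1+\gamma_t)}.$$

Hence $n\beta_t\ge\frac1{1+m_t/2}-\frac1{1+m_t}\ge m_t/6$, and (c) follows from (b). $\square$

The next lemma is the main step. It tracks the total weight that the current model gives to $G$:

$$W_t=\mathbb E[G/F_t],\qquad\Phi_t=\log(1+W_t)\ge0.$$

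A short step can raise each weight only slightly, yet it removes at least half the edge of $h_t$. Since $G$ contains $h_t/C$ as a part, a short step must lower $W_t$.

**Lemma 2** *If $\gamma_t>0$, then*

$$\beta_t\ge\frac{\gamma_t}{2C(1+W_{t-1})}+\Phi_t-\Phi_{t-1}.$$

*Proof:* We have $CG-h_t\ge0$ and $1/F_t\le(1+\beta_t)/F_{t-1}$. With Lemma 1(a) this gives

$$CW_t-1-\frac{m_t}2=\mathbb E\,\frac{CG-h_t}{F_t}\le(1+\beta_t)(CW_{t-1}-1-\gamma_t)\le(1+\beta_t)CW_{t-1}-1-\gamma_t.$$

Since $m_t\le\gamma_t$, we get $W_t-W_{t-1}\le\beta_tW_{t-1}-\gamma_t/(2C)$. The claim now follows from $\Phi_t-\Phi_{t-1}\le(W_t-W_{t-1})/(1+W_{t-1})$. $\square$

Together the two lemmas give the weak learnability theorem.

**Theorem 1** *Run the algorithm of Fig. 1, and let $0<\kappa\le1$. Assume that for $t=1,\dots,T$:*

1. *$\gamma_t\ge\mu_t$, where $\kappa\ge\mu_1\ge\dots\ge\mu_T>0$.*
2. *$\gamma_t\ge\kappa\,\gamma(G,F_{t-1})$.*

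*Then*

$$L(F_T)\le L(F_0)-\frac1{12C}\sum_{t=1}^T\mu_t^2+\frac{\mu_1}2\log\Big(2+\frac{\gamma_1}\kappa\Big).$$

*Proof:* Assumption 2 says that $1+W_{t-1}\le2+\gamma_t/\kappa$. The function $x/(2+x/\kappa)$ is increasing, and at $x=\mu_t\le\kappa$ it is at least $\mu_t/3$. Lemma 2 therefore gives $\beta_t\ge\mu_t/(6C)+\Phi_t-\Phi_{t-1}$. Since $m_t\ge\mu_t$, Lemma 1(b) gives

$$D_t\ge\frac{\mu_t\beta_t}2\ge\frac{\mu_t^2}{12C}+\frac{\mu_t}2(\Phi_t-\Phi_{t-1}).$$

Sum over $t$, and observe that

$$\sum_{t=1}^T\mu_t(\Phi_t-\Phi_{t-1})=\mu_T\Phi_T+\sum_{t=1}^{T-1}(\mu_t-\mu_{t+1})\Phi_t-\mu_1\Phi_0\ge-\mu_1\Phi_0.$$

Finally, $\Phi_0\le\log(2+\gamma_1/\kappa)$. $\square$

With $\kappa=1$, assumption 2 asks the weak learner to do at least as well as a random guess does on average, the guess being drawn from the mixing weights of $G$. This is automatic when $h_t$ maximizes the edge, as the algorithm of [15] prescribes. In that case we may take $\mu_t=\min(1,\gamma_1,\dots,\gamma_t)$, and no condition on the densities is left.

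We next bound the distance from the optimum, allowing the edge to be maximized only approximately.

**Theorem 2** *Run the algorithm of Fig. 1, and let $0<\kappa\le1$. Assume that $\gamma_t\ge\kappa\gamma_t^*$ whenever $\gamma_t^*>0$. Then for $0<\varepsilon\le1$ we have $L(F_T)\le L^*+\varepsilon$ as soon as*

$$T\ge\frac{6C}{\kappa^2}\Big(\frac5\varepsilon+\log(1+\gamma_1^*)\Big).$$

*Proof:* Suppose $\Delta_T>\varepsilon$. The loss never increases, so $\Delta_t>\varepsilon$ for all $t\le T$. By (3) the algorithm has not stopped.

The function $\Lambda(x)=\log(e^x-1)$ is concave on $(0,\infty)$, with $\Lambda'(x)=1/(1-e^{-x})\ge1/\min(x,1)$. By (3), $m_t\ge\kappa\min(\Delta_{t-1},1)$. Lemma 1(b) then yields

$$\Lambda(\Delta_{t-1})-\Lambda(\Delta_t)\ge\Lambda'(\Delta_{t-1})D_t\ge\kappa\beta_t/2.$$

Put $Q_t=\Phi_t+\frac2\kappa\Lambda(\Delta_t)$. Combining the last display with Lemma 2 eliminates $\beta_t$. As $W_{t-1}\le1+\gamma_t^*$, we obtain

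$$Q_{t-1}-Q_t\ge\frac{\kappa}{2C}\cdot\frac{\gamma_t^*}{2+\gamma_t^*}. \tag{6}$$

Let $q(x)=\log(2+x)+\frac2\kappa\log x$, an increasing bijection from $(0,\infty)$ to $\mathbb R$, and define $x_t$ by $q(x_t)=Q_t$. By (6) the $x_t$ decrease. From (3) and $W_{t-1}\le1+\gamma^*_t$ we get $Q_{t-1}\le q(\gamma_t^*)$, so $x_{t-1}\le\gamma_t^*$. Since $xq'(x)\le3/\kappa$, (6) implies

$$\frac3\kappa\log\frac{x_{t-1}}{x_t}\ge\frac\kappa{2C}\cdot\frac{x_{t-1}}{2+x_{t-1}}.$$

Rearranging and using $\log y\le y-1$,

$$\frac{\kappa^2}{6C}\le\Big(1+\frac2{x_{t-1}}\Big)\log\frac{x_{t-1}}{x_t}\le\log\frac{x_{t-1}}{x_t}+\frac2{x_t}-\frac2{x_{t-1}}.$$

Summing over $t$ gives $\kappa^2T/(6C)\le\log(\gamma_1^*/x_T)+2/x_T$.

Because $\log(5/2)<2\log2$, we have $q(\varepsilon/2)<\frac2\kappa\log\varepsilon<Q_T$, and so $x_T>\varepsilon/2$. Using $\log(2/\varepsilon)\le1/\varepsilon$, we conclude that $\kappa^2T/(6C)<\log\gamma_1^*+5/\varepsilon$. This contradicts the condition on $T$. $\square$

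The logarithmic term is modest for natural starting points. It is at most $\log|\mathcal Z|$ if $F_0$ is uniform on a finite domain $\mathcal Z$, and at most $\log C$ if $F_0=G$. Even from a very poor start nothing is lost relative to (2). For $\kappa=1$, Lemma 1(c) and (3) give $\Delta_t\le\Delta_{t-1}-\min(\Delta_{t-1},1)^2/(12n)$ while $\Delta_{t-1}>0$, so $O(n/\varepsilon+n\Delta_0)$ rounds also suffice.

Theorems 1 and 2 do not use Lemma 1(c), and they remain true when $\mathbb E$ is expectation under an arbitrary distribution. Assume that (5) holds almost surely and that $L(F_0)$ and $\mathbb E[G/F_0]$ are finite. Read $L^*$ as an infimum and $\gamma_t^*$ as a supremum. Since $F_t\ge F_0\prod_{s\le t}(1-\alpha_s)$, every ratio $h/F_t$ is integrable. Dominated convergence then justifies (4), and the proofs are unchanged. In this form Theorem 2 bounds the excess Kullback–Leibler divergence from the population.

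We now turn to the *original algorithm* of [15], in which $h_t$ maximizes the edge and $\alpha_t$ minimizes $L(F^\alpha)$ over $[0,1]$. Here the sample size remains, but it no longer multiplies $1/\varepsilon$.

**Theorem 3** *For $0<\varepsilon\le1$, the original algorithm has $L(F_T)\le L^*+\varepsilon$ as soon as*

$$T\ge\frac{22C}\varepsilon+27n\sqrt C\,\lceil\log_2(1/\varepsilon)\rceil+12n\Delta_0.$$

*Proof:* Suppose $\Delta_T>\varepsilon$, so that $\gamma_t=\gamma_t^*\ge\Delta_{t-1}>\varepsilon$ for $t\le T$. Fix such a $t$. Write $x=F_{t-1}/F_t$, $x_i=x(z_i)$, and $\omega(y)=y-1-\log y\ge0$.

We have $\mathbb E[h_t/F_t]=1$, by (4) if $\alpha_t<1$ and trivially if $\alpha_t=1$. The derivative of $L(F^\alpha)$ at $\alpha_t$ is then $\mathbb Ex-1$, and it is nonpositive because $\alpha_t>0$. Also, exact line search gains at least as much as the penalized step would from the same model. Hence

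$$D_t=-\mathbb E\log x\ge\mathbb E\,\omega(x),\qquad D_t\ge\frac{m_t^2}{12n}. \tag{7}$$

Let $u=\max_{h\in\mathcal H}h$ and $v_{t,i}=u(z_i)/(nF_t(z_i))$. The maximality of $\gamma_t$ gives $v_{t-1,i}\le1+\gamma_t$. Together with (5) it also gives $\sum_iv_{t-1,i}\le C(1+\gamma_t)$. Define

$$V_t=\min\Big(2C,\ \sum_i\min(v_{t,i},2)\Big).$$

We claim that

$$m_t\le V_{t-1}-V_t+\Big(\frac{9C}{\gamma_t}+26n\sqrt C\Big)D_t. \tag{8}$$

*Case $nD_t<1/12$.* By (7), $\gamma_t<1$, so $V_{t-1}=\mathbb E[u/F_{t-1}]$. Also $\omega(x_i)<1/12$ for each $i$, which forces $1/2\le x_i\le3/2$. For $y\ge1/2$ we have $\omega(1/y)\le2\omega(y)$, because $2\omega(y)-\omega(1/y)$ vanishes at $1$ and has derivative $(y-1)(2y-1)/y^2$. Therefore

$$\alpha_t\gamma_t=\mathbb E[1/x-1]=D_t+\mathbb E\,\omega(1/x)\le3D_t.$$

From $(1-\alpha_t)x\le1$ we get $x\le1+\frac32\alpha_t$. Thus

$$V_t-1\le\mathbb E\,\frac{u-h_t}{F_t}\le\big(1+\tfrac32\alpha_t\big)(V_{t-1}-1-\gamma_t)\le V_{t-1}-1-\gamma_t+3C\alpha_t,$$

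and (8) follows.

*Case $nD_t\ge1/12$.* Here $m_t\le12nD_t$, so it is enough to show that $V_t-V_{t-1}\le14\sqrt C\,nD_t$. This is clear if $V_{t-1}=2C$. Otherwise the numbers $\bar v_i=\min(v_{t-1,i},2)$ sum to $V_{t-1}<2C$, so $\sum_i\bar v_i^2\le4C$. For $y\ge0$ we have $\omega(1+y)\ge y^2/(2+2y)$, which gives $(x_i-1)_+\le\sqrt{2\omega(x_i)}+2\omega(x_i)$. By Cauchy–Schwarz and (7),

$$V_t-V_{t-1}\le\sum_i\bar v_i(x_i-1)_+\le\sqrt{8CnD_t}+4nD_t\le(\sqrt{96C}+4)\,nD_t\le14\sqrt C\,nD_t.$$

This proves (8).

It remains to count rounds. By (7), each round with $\Delta_{t-1}>1$ gains at least $1/(12n)$, so there are fewer than $12n\Delta_0$ of them. Now let $\delta=2^j\varepsilon$ with $0\le j<\lceil\log_2(1/\varepsilon)\rceil$, so that $\delta<1$. The rounds with $\delta<\Delta_{t-1}\le2\delta$ are consecutive, and they have $\gamma_t\ge m_t\ge\delta$. Suppose there are $N\ge1$ of them. The first $N-1$ gain at most $\delta$ in total, and summing (8) over these gives

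$$(N-1)\delta\le2C+9C+26n\sqrt C\,\delta.$$

Hence $N\le11C/\delta+27n\sqrt C$. Summing over $j$ shows that $T$ is less than the stated bound. $\square$

## 4 Boosting specific families of weak learners

To apply these theorems we need only exhibit one dominating mixture. The following lemma gives three ways of doing so. The first uses the barycentric spanners of Awerbuch and Kleinberg [1].

**Lemma 3**

1. *If the vectors $(h(z_i))_{i\le n}$ span a space of dimension $r$, then $C\le r$. In particular, $C$ is at most $|\mathcal H|$ and at most the number of distinct observations.*
2. *If $h\le B$ for all $h\in\mathcal H$, and some $F\in\mathcal M$ has $F\ge\eta>0$, then $C\le B/\eta$.*
3. *Let $\mathcal H$ consist of the Gaussian densities $N(\theta,I_d)$ with $\theta$ in a compact set $\Theta$. If $N$ unit balls centered in $\Theta$ cover the data, then $C\le\sqrt e\,N$.*

*Proof:* For part 1, choose $h^{(1)},\dots,h^{(r)}\in\mathcal H$ to maximize the absolute determinant in a fixed basis of the span. By Cramer's rule, each $h\in\mathcal H$ equals $\sum_jc_jh^{(j)}$ on the data, with $|c_j|\le1$. The $h^{(j)}$ are nonnegative, so $h\le\sum_jh^{(j)}$, and we take $G$ to be their average.

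For part 2, take $G=F$. For part 3, apply part 2 with $B=(2\pi)^{-d/2}$ and with $F$ the equal mixture at the $N$ centers, which satisfies $F\ge Be^{-1/2}/N$. $\square$

For probability mass functions, part 1 gives $C\le1/\eta_t$, with $\eta_t$ as in (1). The coefficient in Theorem 1 is therefore at least $\eta_t/12$, whereas the coefficient in (1) is quadratic in $\eta_t$.

Part 3 concerns the nonparametric maximum likelihood estimate of a Gaussian mixture, a standard application of the Frank–Wolfe method (see, for example, [13]). Suppose the data lie in $\Theta=[-R,R]$, with $R$ a positive integer. Likelihood ratios can then be as large as $e^{2R^2}$, but $C\le\sqrt e\,R$. Start from the equal mixture at the $R$ centers, so that $1+\gamma_1^*\le\sqrt e\,R$. By Theorem 2 with $\kappa=1$,

$$O(R/\varepsilon+R\log R)$$

rounds suffice. For a sample from a fixed sub-Gaussian law, $R=O(\sqrt{\log n})$ with high probability. The guarantee (2) is then replaced by

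$$O\big(\sqrt{\log n}\,(1/\varepsilon+\log\log n)\big).$$

## 5 Lower bounds

We first show that Theorem 2 has the right order in $C$ and $\varepsilon$ jointly. The bound applies to every mixture with few components, however it is computed. As in the usual sparsity lower bound for Frank–Wolfe methods [7], the obstacle is the variance of a short average.

**Theorem 4** *Let $k\ge2$ and $T\ge2k$ be integers. There are a finite domain, a sample, and a family $\mathcal H$ containing the uniform density $F_0$, with $C\le2k$ and $\gamma_1^*=1$, such that every mixture $F$ of $F_0$ and at most $T$ other members of $\mathcal H$ satisfies*

$$L(F)-L^*\ge\frac{k-1}{4T}\ge\frac{C}{16T}.$$

*Proof:* Let $N\ge T$. The sample contains each point of $\{1,\dots,k\}^N$ once, so $n=k^N$. The domain has $n$ further points, so $F_0=1/(2n)$. Let $g_j$ be uniform on the sample points whose $j$th coordinate is $1$, and take $\mathcal H=\{F_0,g_1,\dots,g_N\}$. Then $g_j\le2kF_0$ and $\gamma(g_j,F_0)=1$.

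Under $\mathbb E$, the variable $Y_s=\frac ns\sum_{j\le s}g_j$ has the law of $\frac ks\mathrm{Bin}(s,1/k)$. In particular, $Y_T$ has mean $1$, variance $v=(k-1)/T\le1/2$, and third central moment $(k-1)(k-2)/T^2\le v^2$.

Let $F$ give weight $a$ to $F_0$. By symmetry we may assume that its other components are among $g_1,\dots,g_T$. By symmetry and convexity, making these $T$ weights equal does not increase $L$. After this is done,

$$nF=\frac a2+(1-a)Y_T=\Big(1-\frac a2\Big)\big(1+\rho(Y_T-1)\big),\qquad\rho=\frac{1-a}{1-a/2}\in[1-a,1].$$

Using $\log(1+y)\le y-y^2/2+y^3/3$ for $y\ge-1$, we get

$$L(F)-\log n\ge\frac a2+\frac{\rho^2v}2-\frac{\rho^3v^2}3\ge\frac a2+\frac{\rho^2v}3\ge\frac a2+\frac{(1-2a)v}3\ge\frac v3.$$

For comparison, fix $a'\in(0,1)$ and consider the mixture $F'$ with $nF'=a'/2+(1-a')Y_N$. This quantity lies in $[a'/2,k]$, and $Y_N\to1$ in probability as $N\to\infty$. Hence $L(F')-\log n\to-\log(1-a'/2)$. Taking $a'$ small and then $N$ large gives $L^*\le\log n+v/12$. Thus $L(F)-L^*\ge v/4$. $\square$

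The second construction explains the penalty in step 2(d). Exact line search is led through a long chain of weak learners. Each is slightly better than the one before, but nearly omits one observation, which draws the algorithm to the next.

**Theorem 5** *Let $n=2^\ell$ with $\ell\ge7$, and let $S=\lfloor n/(3\ell+45)\rfloor$. There are a finite domain, a sample of size $n$, and a family $\mathcal H$ containing the uniform density $F_0$, with $C<5$ and $1+\gamma_1^*\le27$, on which the original algorithm has $L(F_S)>L^*+1$.*

*Proof:* Index $n$ distinct observations by the integers modulo $n$. Define

$$b(0)=16,\qquad b(j)=2^{j-1}/n\ \ (1\le j\le\ell),\qquad b(j)=1\ \text{ otherwise}.$$

Put $\delta=(\ell+15)/n$, so that $e^{S\delta}\le e^{1/3}<3/2$. We first work with the unnormalized family

$$f_s(i)=e^{s\delta}\,b(i-s)\quad(0\le s\le S),\qquad f_*(i)=5,$$

and start from $F_0=f_0$. Every member is at most $24$, so taking $G=f_*$ shows that $C\le24/5$.

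We prove by induction that $F_t=f_t$ for $t\le S$. Let $p_j=1/(nb(j))$. Then $p_1=1$, every other $p_j$ is at most $1/2$, and $\sum_jp_j\le3$. For $1\le t\le S$,

$$\mathbb E[f_s/f_{t-1}]=e^{(s-t+1)\delta}\sum_jp_j\,b\big(j-(s-t+1)\big).$$

Since $b\le1$ away from $0$, the sum lies between $16p_{s-t+1}$ and $15p_{s-t+1}+3$. The expectation is therefore in $[16,27]$ when $s=t$, and it is at most $\frac32\cdot\frac{21}2<16$ when $s\ne t$. Also $\mathbb E[f_*/f_{t-1}]\le15$. So $f_t$ is the unique maximizer of the edge at $f_{t-1}$.

The ratio $b(j+1)/b(j)$ equals $16$ for $j=-1$, equals $2$ for $1\le j\le\ell$, and is at most $1$ otherwise. Hence

$$\mathbb E[f_{t-1}/f_t]\le e^{-\delta}(1+\delta)<1.$$

The convex function $L(F^\alpha)$ thus has negative derivative at $\alpha=1$. So $\alpha_t=1$, which completes the induction.

Since $b(0)b(1)\le1$, we have $\mathbb E\log b\le0$. Consequently

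$$L(F_S)-L^*\ge L(f_S)-L(f_*)\ge\log5-\tfrac13>1.$$

To obtain densities, take a domain of $27n$ points that includes the sample. Replace each $f$ by the density that equals $f(i)/(27nf_0(i))$ at observation $i$ and spreads its remaining mass evenly over the other points. This is possible because $\mathbb E[f/f_0]\le27$. It turns $f_0$ into the uniform density. It also preserves all ratios on the data, and hence the edges, the steps, the excess losses and $C$. $\square$

On this example, Theorem 2 shows that the algorithm of Fig. 1, with the same weak learner, reaches excess loss $1$ within 249 rounds for every $n$. The first round also has edge at least $15$ and best possible gain $\delta$. So no positive single-round bound in terms of $C$ and the edge alone can hold, and the averaging over rounds in Theorem 1 is needed.

## 6 Discussion and future work

We have shown that the number of boosting rounds is governed by how well one mixture dominates the weak learners. With a penalized line search the rate is $C/T$, after a start-up phase of order $C\log(1+\gamma_1^*)$ rounds. It requires no floor on the densities, it holds for populations as well as samples, and its order is optimal.

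The gain depends on the family. If $\mathcal H$ contains all point masses on a discrete domain, as a family of unsmoothed Bayesian networks does, then $C$ equals the number of distinct observations. When all observations are distinct, our leading term then has the same order as that of (2). The improvement is large for families that are smooth, low-dimensional or small relative to the sample.

Two questions remain open. For exact line search, Theorems 3 and 5 show that the extra cost is linear in $n$ up to logarithms when $C$ and $\Delta_0$ are bounded, but we have not determined its dependence on $C$. Our results also assume a weak learner that attains an edge in the linear criterion of step 2(b). The experiments in [15] use weighted maximum likelihood as a surrogate, and it would be useful to know for which families that surrogate satisfies the assumption of Theorem 2.
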